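# A Deterministic $O(k+(\gamma+\log k)\log n)$-Competitive Algorithm for Online $k$-way Matching with Delays on $H$-metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD), $m$ requests arrive over time and must be partitioned online into groups of size $k$. A group costs the distance among its members plus their waiting times. For an $H$-metric with parameter $\gamma\le k-1$, Kakimura and Nakayoshi gave a deterministic algorithm with competitive ratio $(4mk+k^2)\gamma$, and Ahmadian et al. recently obtained $O(k^3\log m)$. We give a deterministic algorithm with competitive ratio $O(k+(\gamma+\log k)\log n)$, where $n\le m$ is the number of distinct points that receive a request. Thus, for bounded $\gamma$, the term linear in $k$ is additive, and the ratio is $O(k)$ whenever $\log n=O(k/\log k)$. For every $\gamma$, the ratio is also $O(k\log n/\log\log n)$. The algorithm knows $k$ and $\gamma$, but not $m$, $n$, or the metric space. For the diameter on a line, the ratio improves to $O(k+\log n)$. On the line we also show that the optimal ratio is $\Theta(\log n/\log\log n)$ when $k\le(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, with or without randomization.

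## 1 Introduction

An online gaming platform has to assemble arriving players into games of $k$ participants. Players want opponents of similar strength, and they also want to start soon. Since $k$ can be as large as 100, it matters how the performance of a matching policy depends on the size of a game, as well as on the number of players.

For $k=2$, this is the problem of Online Matching with Delays, due to Emek et al. [9]. When the metric space is finite and known in advance, Azar et al. [3] gave a randomized algorithm whose competitive ratio is logarithmic in the size of the space. Ashlagi et al. [2] proved a lower bound of $\Omega(\log n/\log\log n)$ on $n$ points. For unknown spaces, deterministic algorithms have been analyzed in terms of the number $m$ of requests. The ratio was reduced from $O(m)$ [7] to $O(m^{0.59})$ [5], then to $O(\log^5m)$ [8], and recently to $O(\log m)$ by Ahmadian et al. [1] and by Kuo [15].

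Melnyk et al. [16] introduced the problem for general $k$, called $k$-MPMD. They measure the distance among $k$ points by an *$H$-metric*, which has a parameter $\gamma\le k-1$ limiting the effect of repeated points. Natural examples, such as the diameter and the length of a shortest tour, have $\gamma=1$. Their randomized algorithm is $O(k^5\log|\chi|)$-competitive on a known finite space $\chi$. Kakimura and Nakayoshi [13] gave a deterministic primal-dual algorithm with ratio $(4mk+k^2)\gamma=O(mk^2)$. The best deterministic bound that we have found in the literature is $O(k^3\log m)$ [1]. Each of these bounds multiplies a polynomial in $k$ by a function of the size of the input.

Our main contribution separates these two factors when $\gamma$ is small. Let $n\le\min\{m,|\chi|\}$ be the number of distinct points that receive a request. We give a deterministic algorithm with competitive ratio

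$$
O\!\left(k+\frac{\mu\log n}{\log\left(2+\frac{\mu}{k}\log n\right)}\right),\qquad \mu=\max\{\gamma,\,1+\ln k\}
$$

(Theorem 1). For the diameter on a line, the same bound holds with $\mu=1$. The algorithm needs only $k$ and $\mu$ in advance. The resulting deterministic bounds compare as follows.

| Distance of a group | [13] | [1] | This paper |
|---|---|---|---|
| $H$-metric | $(4mk+k^2)\gamma$ | $O(k^3\log m)$ | $O(k+(\gamma+\log k)\log n)$ and $O(k\log n/\log\log n)$ |
| Diameter | $O(m+k^2)$ | $O(k^2\log m)$ | $O(k+\log k\log n)$ |
| Diameter on a line | $O(m+k^2)$ | $O(k^2\log m)$ | $O(k+\log n)$ |

We also prove a randomized lower bound of $\Omega(\log n/\log(k\log n))$ on a line (Theorem 3). Hence our dependence on $n$ is optimal for every fixed $k$. On a line, our ratio is optimal up to a constant factor for $k\le(\log n)^{1-\varepsilon}$, where $\varepsilon>0$ is fixed. We do not prove that the term $k$ or the factor $\gamma+\log k$ is necessary.

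The algorithm has two parts. The first grows a forest on the requests by a primal-dual method. In addition to tight edges, it adds *stars* that join many clusters at once. The stars let us compare the forest with the diameters of the optimal groups, which may be $k-1$ times smaller than their spanning trees. The second part moves unmatched requests along the forest toward newer requests, on a geometric sequence of time scales. The total radius of the stars is paid once per relevant scale. The costs that carry a factor $k$ are bounded over all scales together (Lemma 6), and this is what makes the bound additive.

**Related Work.** The dual growth comes from Goemans and Williamson [11], and was applied to matching with delays in [7, 13]. Lemma 5 adapts the degree argument of [11]. The closest work is that of Ahmadian et al. [1]. They introduced the slowed dual growth that we use, and their analysis also restricts a forest to recent requests. They obtain $O(k\log m)$ when a group costs the sum of its pairwise distances, an objective not covered here. The plan of building components online and matching inside them is due to Dufay and Wattenhofer [8]. Our star rule and its harmonic analysis are related to the greedy algorithm for facility location [12].

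Other delay costs are considered in [4, 6, 10], and costs depending on the size of a group in [14].

**Paper Organization.** Section 2 defines the problem and relates an $H$-metric to an ordinary metric. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bound.

## 2 Preliminaries

Throughout, $k\ge2$, and $\log$ has base 2. Asymptotic bounds in $n$ are read for $n\ge4$. Hidden constants are absolute unless stated otherwise. We write $a^+=\max\{a,0\}$.

### 2.1 Minimum-cost Perfect $k$-way Matching with Delays

An instance consists of $m$ requests, where $k$ divides $m$. A request $v$ has an arrival time $\mathrm{atime}(v)\ge0$ and a position $\mathrm{pos}(v)$ in a set $\chi$. At time $t$, an online algorithm knows all requests with arrival time at most $t$. It can evaluate a function $d_H:\chi^k\to[0,\infty)$ on their positions. It may match any $k$ unmatched requests $v_1,\dots,v_k$ among them, at cost

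$$
d_H(\mathrm{pos}(v_1),\dots,\mathrm{pos}(v_k))+\sum_{i=1}^k\bigl(t-\mathrm{atime}(v_i)\bigr).
$$

The two terms are the *distance cost* and the *waiting cost*. Every request must be matched eventually. We write $\mathcal{OPT}$ for the minimum offline cost. An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathcal{OPT}$ on every instance.

### 2.2 $H$-metric

We write $p^i$ for $i$ copies of a point $p$. The *support* of a tuple is the set of points occurring in it.

**Definition 1 (Melnyk et al. [16]).** A function $d_H:\chi^k\to[0,\infty)$ is an *$H$-metric with parameter $\gamma$*, where $1\le\gamma\le k-1$, if it satisfies the following axioms.

- $\Pi$: It is invariant under permutations of its arguments.
- $O_D$: It vanishes exactly when all its arguments are equal.
- $\Delta_H$: For all $p_1,\dots,p_k,q\in\chi$ and $1\le i\le k$,
$$d_H(p_1,\dots,p_k)\le d_H(p_1,\dots,p_i,q^{k-i})+d_H(q^i,p_{i+1},\dots,p_k).$$
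- $\mathcal S_H$: If the support of $\mathbf p$ is a proper subset of that of $\mathbf p'$, then $d_H(\mathbf p)\le d_H(\mathbf p')$. If the supports are equal, then $d_H(\mathbf p)\le\gamma\, d_H(\mathbf p')$.

### 2.3 Properties of $H$-metric

Define
$$
d(p,q)=\max_{1\le i\le k-1}d_H(p^i,q^{k-i}).
$$
This is a metric, by $\Pi$, $O_D$, and $\Delta_H$ applied to each $i$. For a finite set $P\subseteq\chi$, let $\mathrm{diam}(P)$ and $\mathrm{mst}(P)$ be its diameter and its minimum spanning tree length under $d$. The next lemma is a variant of the comparisons with pairwise metrics in [13, 16].

**Lemma 1.** *Let $\mathbf p\in\chi^k$ have support $P$.*

1. *If $T$ is a finite connected multigraph on points of $\chi$ that contains $P$, then $d_H(\mathbf p)$ is at most the total length $d(T)$ of $T$.*
2. *If $|P|\ne2$, then $\mathrm{diam}(P)\le d_H(\mathbf p)$. If $|P|=2$, then $\mathrm{diam}(P)\le\gamma\,d_H(\mathbf p)$.*

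*Proof.* For (1), we may assume that $T$ is a tree, and we use induction on its size. The claim is trivial if $|P|=1$. Otherwise, let $p$ be a leaf with neighbor $q$, and suppose that $p$ occurs $i<k$ times in $\mathbf p$. By $\Pi$ and $\Delta_H$, replacing these occurrences by $q$ decreases $d_H$ by at most $d_H(p^i,q^{k-i})\le d(p,q)$. Now apply induction to $T-p$. Statement (2) follows from $\mathcal S_H$, applied to the tuples $(p^i,q^{k-i})$ with $p,q\in P$. ∎

**Definition 2.** A number $\mu\in[1,k]$ is *admissible* for $d_H$ if at least one of the following holds.

- (A1) $\mu\ge\max\{\gamma,\,1+\ln k\}$.
- (A2) $\mathrm{mst}(P)\le\mu\, d_H(\mathbf p)$ for every tuple $\mathbf p$, where $P$ is its support.

The value $\max\{\gamma,1+\ln k\}$ is at most $k$, so it is always admissible.

For a metric $d_0$, let $d_{\max}$ be the largest $d_0$-distance among $k$ points, and let $d_{\mathrm{HC}}$ be the length of a shortest closed tour through them. Let $d_{\mathrm D}$ denote $d_{\max}$ on the real line. All three are $H$-metrics with $\gamma=1$ [13, Propositions 1 and 2].

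**Proposition 1.** *The values $1+\ln k$, $1$, and $2$ are admissible for $d_{\max}$, $d_{\mathrm D}$, and $d_{\mathrm{HC}}$, respectively.*

*Proof.* The first value satisfies (A1). For $d_{\mathrm D}$, we have $d(p,q)=|p-q|$, so $\mathrm{mst}(P)=d_{\mathrm D}(\mathbf p)$. For $d_{\mathrm{HC}}$, we have $d=2d_0$, and a closed tour contains a spanning tree. Thus the other two values satisfy (A2). ∎

## 3 $k$-MPMD on $H$-metric Space

Fix an $H$-metric and an admissible $\mu$.

### 3.1 Linear Programming Relaxation

Requests with the same position and the same arrival time form a *node*. A node $u$ has arrival time $t_u$, and its *age* at time $t$ is $t-t_u$. We order the nodes by arrival time, breaking ties in a fixed way. The *last* node of a set refers to this order.

For an edge $e=uv$ between distinct nodes, let $d(e)=d(u,v)$ be the distance between their positions, and put
$$
\theta(e)=|t_u-t_v|,\qquad \ell(e)=\frac{d(e)}{\mu}+\theta(e)>0 .
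$$
These functions extend to edge sets by summation.

A set of nodes is *balanced* if its number of requests is divisible by $k$, and *unbalanced* otherwise. Let $\delta(S)$ be the set of edges with exactly one end in $S$. Consider the problem of fractionally covering the cuts of all unbalanced sets at minimum $\ell$-cost. Its dual has a variable $y_S\ge0$ for each unbalanced set $S$:

$$
(\mathcal D)\qquad \max\ \sum_S y_S\quad\text{s.t.}\quad \sum_{S:\,e\in\delta(S)}y_S\le\ell(e)\quad\text{for every edge }e .
$$

The left side of the constraint is the *load* of $e$. The edge is *tight* when equality holds.

**Lemma 2.** *Under (A2), every feasible solution of $(\mathcal D)$ has value at most $2\,\mathcal{OPT}$.*

*Proof.* Consider an optimal group with support $P$. By doubling a spanning tree, arrange its requests in a path of $d$-length at most $2\,\mathrm{mst}(P)$. The arrival times of two consecutive requests differ by at most the sum of their waiting times. Hence the $\ell$-length of the path is at most twice the cost of the group. Every unbalanced set separates the requests of some optimal group, so these paths cover all the cuts. Weak duality gives the claim. ∎

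Without (A2), the relaxation can be much more expensive than $\mathcal{OPT}$. For $k$ simultaneous requests at pairwise distance 1 under $d_{\max}$, it has value at least $k/(2\mu)$, while $\mathcal{OPT}=1$. The star rule below stops the dual growth early in such situations.

### 3.2 Greedy Dual with Stars (GDS-$k$)

#### Growing a forest

The algorithm partitions the arrived nodes into *clusters*. Each cluster has a closed interval of the time axis, called its *span*. A new node $u$ forms a singleton cluster with span $\{t_u\}$. All dual variables start at zero. While a cluster $S$ is unbalanced, $y_S$ grows at rate $1/2$, and both ends of its span move outward at unit speed.

*Marking* an edge between two clusters merges them. The new span is the union of the old spans. Edges are marked as soon as one of the following rules applies, with ties broken in a fixed way.

- **Tight-edge rule.** If an edge between two clusters is tight, mark it.
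- **Star rule.** Suppose that $u_0,\dots,u_j$, with $j\ge1$, lie in pairwise distinct clusters. Suppose also that there are $s\in\mathbb R$ and $a>0$ such that, for every $i$,
$$
t_{u_i}\in[s-a,s],\qquad [s,s+a]\subseteq\text{span of the cluster of }u_i,\qquad d(u_0,u_i)\le\min\{\mu j,k\}\,a. \tag{1}
$$
Then mark $u_0u_1,\dots,u_0u_j$, one after another.

The edges marked by one application of either rule form a *star*. Its *center* is $u_0$, or a fixed end of the tight edge. The *radius* $R_\xi$ of a star $\xi$ is the largest $d$-length of its edges.

The algorithm also maintains a set $F$ of *bought* edges, all of which are marked. Buying is bookkeeping and has no cost. A *component* means a connected component of $F$ on the arrived nodes. We maintain the following invariant:

> A balanced cluster contains only balanced components. An unbalanced cluster contains exactly one unbalanced component.

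When a marking merges two unbalanced clusters, the algorithm makes a *purchase*. It takes the path of marked edges that links their two unbalanced components, and adds its missing edges to $F$. This preserves the invariant. Other markings preserve it without a purchase.

The marked edges form a spanning tree of each cluster, and each component is a subtree. Therefore the path of a purchase has the form
$$
K_1,\ f_1,\ K_2,\ f_2,\ \dots,\ f_{q-1},\ K_q. \tag{2}
$$
Here the $f_i$ are the newly bought edges and the $K_i$ are distinct components. Exactly $K_1$ and $K_q$ are unbalanced.

**Lemma 3.** *The process is well defined, and eventually all clusters are balanced. Moreover, the following hold.*

1. *At time $t$, the span of a cluster is an interval containing the arrival times of its nodes. Its right end is at most $t$, with equality if the cluster is unbalanced.*
2. *The vector $y$ is feasible for $(\mathcal D)$. In particular, a node $u$ spends at most $2\ell(uv)$ time in unbalanced clusters that do not contain $v$.*
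3. *Once an edge $e$ of a star $\xi$ is marked, $R_\xi$ is at most $k$ times the age of the older end of $e$.*

*Proof.* In (1), we have $a\ge\max\{\theta(u_0u_1),d(u_0,u_1)/k\}>0$. Both rules are thus closed conditions, so each next application has a first time. The number of markings is less than the number of nodes.

Let $r_u$ be the time that $u$ has spent in unbalanced clusters. The span of its cluster contains $[t_u-r_u,t_u+r_u]$. An edge $uv$ between two clusters has load $(r_u+r_v)/2$. If it is tight, then $|t_u-t_v|\le r_u+r_v$, so the two spans intersect. They also intersect under the star rule. Hence spans remain intervals. An unbalanced union has an unbalanced part, and statement 1 follows by induction.

When the later end of an edge $e$ arrives, its load is at most $\theta(e)/2$. The load stops growing once the ends share a cluster, and this happens at the latest when $e$ becomes tight. This proves statement 2.

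A tight edge $uv$ between two clusters has $d(u,v)\le\mu(r_u+r_v)/2$, and $\mu\le k$. Under the star rule, all the nodes involved have age at least $a$, and $R_\xi\le ka$. This proves statement 3.

After the last arrival, an unbalanced cluster cannot be the only cluster. The loads of the edges leaving it grow, so another marking occurs. Hence all clusters eventually become balanced. ∎

#### Matching along the forest

When a node arrives, we form as many groups as possible from its requests, at no cost. The remaining requests, fewer than $k$, form its *pile*. Piles will be carried between positions and merged. This is again bookkeeping, and each request keeps its original position.

A pile has a *trail*: a connected multigraph containing the current position of the pile and the positions of its requests. Initially the trail is a single point. Carrying a pile along an edge adds that edge to the trail. Two piles at the same position are merged as follows.

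- If they have fewer than $k$ requests in total, unite the piles and their trails.
- Otherwise, match all requests of the pile with the longer trail, together with enough requests of the other pile to make a group. The remaining requests keep the shorter trail.

An empty pile has no trail.

Let $n_t$ be the number of distinct positions seen by time $t$. Define
$$
L_t=\frac{\mu}{k}\log(3n_t),\qquad b_t=\min\{2^{2^i}: i\in\mathbb Z_{\ge0},\ (2^{2^i})^4\ge L_t\}.
$$
Let $L$ and $b$ be the final values. Every integer power of $b$ is an integer power of every $b_t$. Moreover,
$$
b\le\max\{2,\sqrt L\},\qquad \log b\ge\max\{1,\tfrac14\log L\}. \tag{3}
$$

A *check of scale $\tau$* takes place at time $t$ whenever $\tau=b_t^{\,i}$ for some $i\in\mathbb Z$ and $t$ is an integer multiple of $\tau$. Its *pieces* are the connected components of the subgraph of $F$ induced by the nodes of age less than $3\tau$. A piece is *due* if it has a node with a nonempty pile and age in $[\tau,2\tau)$.

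In each due piece, the check performs a *gathering*. Its *destination* is the last node $z$ of the piece. Its *sources* are the other nodes of the piece that have a nonempty pile and age at least $\tau/2$.

To gather, replace the nodes of the piece by their positions. This gives a connected multigraph. Choose a minimal subtree $T$ containing the positions of the sources and of $z$, and root it at the position of $z$. Carry the piles of the sources from the leaves to the root. At each position, merge the carried and source piles before moving on. Finally, merge the result with the pile of $z$. Each edge of $T$ is traversed by at most one pile. Afterwards the sources have empty piles, and $z$ has fewer than $k$ requests.

**Algorithm 1 (GDS-$k$).** At each time $t$:

1. Create the clusters and piles of the arriving nodes.
2. Apply the two marking rules until neither applies, making the resulting purchases.
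3. Perform the checks of time $t$, in increasing order of scale.
4. Continue growing the dual variables and the spans of the unbalanced clusters.

At a given time, only finitely many scales have a due piece. A gathering in a one-node piece does nothing. By Lemma 3, an edge $e$ of a piece satisfies $\theta(e)<3\tau$ and $d(e)<3k\tau$, which bounds $\tau$ away from zero. Thus only finitely many checks have an effect in any bounded time interval.

Piles never leave their components, and requests are removed $k$ at a time. Hence the total number of requests in the piles of a balanced component is divisible by $k$.

### 3.3 Competitive Ratio of GDS-$k$

Let $\alpha(t)$ be the number of unbalanced clusters at time $t$. It is also the number of unbalanced components. Put
$$
A=\int_0^\infty\alpha(t)\,dt=2\sum_Sy_S,
$$
where $y$ is the final dual solution. We first show that $A=O(\mathcal{OPT})$, and then bound both costs in terms of $A$. From now on, $F_t$ denotes the forest after the purchases at time $t$, and $F$ denotes the final forest.

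#### Dual Value and the Forest

**Lemma 4.** $A\le10\,\mathcal{OPT}$.

*Proof.* Under (A2), this follows from Lemmas 2 and 3. Assume (A1).

Fix an optimal group $g$, and let $U$ be the set of nodes containing a request of $g$. A cluster *splits* $g$ if it contains some but not all nodes of $U$. Every unbalanced cluster splits some optimal group. Consider the pairs $(S,t)$ such that $S$ is an unbalanced cluster splitting $g$ after the markings at time $t$. We measure a set of such pairs by summing, over $S$, the lengths of the corresponding time sets. It suffices to bound their total measure by 10 times the cost of $g$.

Let $u^*$ be the last node of $U$, and put
$$
s=t_{u^*},\qquad \omega_u=s-t_u,\qquad \omega=\sum_{u\in U}\omega_u.
$$
Then $\omega$ is at most the waiting cost of $g$. Let $D$ be the diameter of the positions of $U$, and let $W=D/\mu$.

A fixed node $u\in U$ lies in unbalanced clusters splitting $g$ for total time at most
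$$
2(W+\omega). \tag{4}
$$
Indeed, these clusters are nested, so they all miss some $v\in U$. We can then apply Lemma 3(2) with $\ell(uv)\le W+\omega$.

Assign each pair $(S,t)$ to the first of the following cases that applies.

*Case 1: $u^*\in S$.* By (4), these pairs have measure at most $2(W+\omega)$.

*Case 2: $S$ contains some $u\in U$ with $\omega_u\ge W$.* Since $u^*\notin S$, each such $u$ accounts for at most $2\ell(uu^*)\le4\omega_u$. The total is at most $4\omega$. If $W=0$, no pairs remain, so assume $W>0$.

*Case 3: $S$ contains some $u\in U$ with $t<s+\omega_u$.* Since $t\ge t_u=s-\omega_u$, the total is at most $2\omega$.

*Case 4: $t\ge s+W$.* Take two such pairs $(S,t)$ and $(S',t')$ with $t\le t'$. Choose $u\in S\cap U$ and $u'\in S'\cap U$. Both nodes arrived in $[s-W,s]$. At time $t'$, the spans of their clusters contain $[s,s+W]$, by Lemma 3(1). Also $d(u,u')\le\mu W$. If their clusters were distinct at time $t'$, the star rule would apply with $j=1$ and $a=W$. Hence $S\subseteq S'$. All clusters of this case therefore share a node of $U$, and (4) bounds the measure by $2(W+\omega)$.

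*Case 5: all other pairs.* Here $t=s+a$ with $0\le a<W$, and $\omega_u\le a$ for all $u\in S\cap U$. Fix $a>0$, let $p(a)$ be the number of these clusters, and choose a node of $U$ from each. The chosen nodes satisfy the first two conditions in (1), but the star rule does not apply to any subset of them. Their positions are therefore distinct. Moreover, if $p(a)\ge2$, then
$$
D>\min\{\mu(p(a)-1),\,k\}\,a .
$$
Thus $p(a)\le k$ always, and $p(a)\le1+W/a$ when $a\ge D/k$. By (A1),
$$
\int_0^Wp(a)\,da\le D+W+W\ln\frac k\mu\le 2D .
$$
If $g$ has exactly two positions, then $p(a)\le2$, and the integral is at most $2W$.

Adding the cases gives at most $6W+10\omega$ if $g$ has exactly two positions, and at most $6D+10\omega$ otherwise. By Lemma 1(2) and $\mu\ge\gamma$, the distance cost of $g$ is at least $W$ in the first situation and at least $D$ in the second. ∎

Let $\Xi$ be the set of stars that have an edge in $F$.

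**Lemma 5.** *We have $\theta(F)\le6A$ and $\sum_{\xi\in\Xi}R_\xi\le4\mu A$.*

*Proof.* The total length of the spans grows by $2A$ over the whole execution. Merging never increases it, and an application of the star rule decreases it by at least $ja$. Thus $\sum ja\le2A$, summed over these applications. Such a star has $\theta$-length at most $ja$ and radius at most $\mu ja$. The star rule therefore contributes at most $2A$ to $\theta(F)$, and at most $2\mu A$ to the sum of the radii.

It remains to bound the set $F'\subseteq F$ of edges marked by the tight-edge rule. Fix a time $t$.

We claim that a balanced cluster $S$ at time $t$ has $|\delta(S)\cap F|\ne1$. Consider the first purchase that buys an edge of $\delta(S)$, if there is one. It occurs after time $t$. Just before it, every component lies inside or outside $S$. Those inside are unions of balanced components of time $t$, and so are balanced. Both ends of the path (2) are thus outside $S$. The path uses at least two edges of $\delta(S)$, which proves the claim.

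Let $c(t)$ be the number of edges of $F$ with exactly one arrived end. Form a graph whose vertices are the clusters at time $t$, with the edges of $F$ between distinct clusters. Add each of those $c(t)$ edges as a pendant edge with its own new leaf. This graph is a forest, because every cluster is a subtree of the final marked forest.

Delete the isolated vertices. The average degree is at most two, balanced clusters have degree at least two, and the new leaves have degree one. Hence
$$
\sum_{S\text{ unbalanced cluster at time }t}|\delta(S)\cap F|\le2\alpha(t)+c(t).
$$
Since $\int c(t)\,dt=\theta(F)\le\theta(F')+2A$, we obtain
$$
\frac{d(F')}{\mu}+\theta(F')\le\sum_Sy_S\,|\delta(S)\cap F|\le A+\frac{\theta(F)}2\le2A+\frac{\theta(F')}2 .
$$
Thus $d(F')\le2\mu A$ and $\theta(F')\le4A$. ∎

#### Waiting Cost

For $s<t_z\le t$, let $X_t(z,s)$ be the set of nodes reachable from $z$ in $F_t$ using only nodes that arrived after $s$. We say that $z$ is *exposed at age $a>0$* if, for $t=t_z+a$, the set $X_t(z,t_z-a/2)$ has $z$ as its last node and is not a balanced component of $F_t$.

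We will see that a node can hold an old pile only if it was exposed at a comparable age. The next lemma bounds these ages without a factor for the number of scales.

**Lemma 6.** *Let $Z$ be a set of nodes such that each $z\in Z$ is exposed at some age $a_z$. Then $\sum_{z\in Z}a_z\le84A$.*

*Proof.* Let $X_z$ be the set that witnesses the exposure of $z$. Put $z$ in $Z_1$ if $X_z$ is a component of $F_{t_z+a_z}$, and in $Z_2$ otherwise.

*Nodes in $Z_1$.* Fix a time $s$. Consider all unbalanced components that exist at or after time $s$ and consist of nodes arrived by time $s$. Each of them either is one of the $\alpha(s)$ unbalanced components at time $s$, or is created by a purchase whose two end components belong to the same family. A component is consumed by at most one purchase. The family is therefore a binary forest with $\alpha(s)$ leaves, and has at most $2\alpha(s)$ members.

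If $z\in Z_1$ and $t_z<s<t_z+a_z$, then $X_z$ belongs to this family. Distinct nodes give distinct sets, since $z$ is the last node of $X_z$. Integrating over $s$ yields
$$
\sum_{z\in Z_1}a_z\le2A. \tag{5}
$$

*A potential for purchases.* For a component $K$, define a time interval $I(K)$ that begins at the first arrival in $K$. It ends at the present time if $K$ is unbalanced, and at the creation time of $K$ otherwise. It contains all arrival times in $K$. Between purchases, $\Psi=\sum_K|I(K)|$ grows at rate $\alpha$.

Consider a purchase (2) at time $t$. Associate with each $f_i$ the interval between the arrival times of its ends. Together with the intervals $I(K_i)$, these form a chain in which consecutive intervals intersect. The first and the last interval contain $t$, and the union of the chain is the interval of the new component.

Let $\nu(s)$ be the number of intervals of the chain containing $s$, and put
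$$
\Gamma=\int(\nu(s)-1)^+\,ds .
$$
The purchase changes $\Psi$ by $\sum_i\theta(f_i)-\Gamma$. Since $\Psi\ge0$, Lemma 5 gives
$$
\sum_{\text{purchases}}\Gamma\le A+\theta(F)\le7A. \tag{6}
$$

Let $h$ be the largest age of an end of an edge $f_i$. Cut the chain between that edge and the component containing that end. Each of the two parts covers $[t-h,t]$, so $h\le\Gamma$. Consequently,
$$
\sum_{i=1}^q\left|I(K_i)\cap[t-\tfrac32h,\,t]\right|\le\tfrac32h+\Gamma\le\tfrac52\Gamma. \tag{7}
$$

*Nodes in $Z_2$.* We charge all pairs $(z,s)$ with $z\in Z_2$ and $s\in[t_z-a_z/2,t_z)$. Their total measure is $\frac12\sum_{z\in Z_2}a_z$.

At time $t_z+a_z$, the component of $z$ contains a node that arrived by $t_z-a_z/2$. Hence some bought edge $e$ joins $X_{t_z+a_z}(z,s)$ to a node that arrived by $s$. Also $z$ is the last node of $X_{t_z+a_z}(z,s)$, since this set is contained in $X_z$. Follow this set as further edges are bought.

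If $z$ remains its last node forever, charge $(z,s)$ to $e$. The value $s$ lies between the arrival times of the ends of $e$. Moreover, $e$ and $s$ determine $z$: it is the last node reachable in $F$ from the newer end of $e$ through nodes that arrived after $s$. These pairs have total measure at most $\theta(F)\le6A$.

Otherwise, consider the first purchase after which $z$ is no longer last, and let $t\ge t_z+a_z$ be its time. Some newly bought edge has an end $u$ that belongs to the set just before the purchase. Charge $(z,s)$ to this purchase and to $u$. Again, the purchase, $u$, and $s$ determine $z$.

Let $K_i$ be the component of $u$ in (2). It contains the older end of $e$, and $s<t_u\le t_z$. Hence $s\in I(K_i)$. Furthermore,
$$
t-s\le t-t_z+\tfrac12a_z\le\tfrac32(t-t_z)\le\tfrac32(t-t_u)\le\tfrac32h .
$$
Each $K_i$ contains at most two ends of newly bought edges. By (7), the purchase is charged at most $5\Gamma$. By (6), all purchases together are charged at most $35A$.

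Thus $\sum_{z\in Z_2}a_z\le2(6A+35A)=82A$. Adding (5) proves the lemma. ∎

Let $w_z$ be the supremum of the ages at which $z$ has a nonempty pile, or zero if it never has one. Moments between two checks at the same time are included. Note that an empty pile can be refilled by a gathering.

**Lemma 7.** *We have $\sum_zw_z\le168\,bA$. Hence GDS-$k$ matches every request, and its waiting cost is at most $168\,kbA$.*

*Proof.* Suppose that $z$ has a nonempty pile at a moment when its age is $w>0$. By Lemma 6, it suffices to show that $z$ is exposed at some age greater than $w/(2b)$.

Let $\tau$ be the integer power of $b$ with $2\tau\le w<2b\tau$. A check of scale $\tau$ occurs when the age of $z$ is in $[\tau,2\tau)$. If the pile of $z$ is nonempty at the start of that check, then $z$ is a source or a destination in it. If the pile is empty, then it is refilled before the moment under consideration. In both cases, $z$ takes part in a gathering at age at least $\tau$ before that moment.

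Take the last such gathering. It leaves a nonempty pile at $z$, so $z$ is its destination. Let $t$ be its time, $\tau'$ its scale, and $Y$ its piece. Put $a=t-t_z\ge\tau>w/(2b)$.

Since $Y$ is due and $z$ is its last node, $a<2\tau'$. The nodes of $X=X_t(z,t_z-a/2)$ have age less than $3a/2<3\tau'$. Thus $X\subseteq Y$, and $z$ is the last node of $X$.

Suppose that $X$ is a balanced component. Then $Y=X$. As $Y$ has a node of age at least $\tau'$, we get $3a/2>\tau'$. All nodes of $Y$ then have age at least $a>\tau'/2$. The gathering therefore collects all piles of a balanced component, and leaves $z$ with an empty pile. This is a contradiction, so $z$ is exposed at age $a$.

The remaining claims hold because every unmatched request belongs to a pile, and a pile has fewer than $k$ requests. ∎

#### Distance Cost

**Lemma 8.** *The distance cost of GDS-$k$ is at most $2\sum_Td(T)$, where $T$ ranges over the trees of all gatherings.*

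*Proof.* The total length of the trails increases only when a pile is carried, and so by at most $\sum_Td(T)$ overall. When a merge forms a group, the union of the two trails is connected and contains the positions of the group. By Lemma 1(1), the distance cost of the group is at most twice the length of the longer trail. That trail is then discarded. ∎

**Lemma 9.** *The trees of the gatherings satisfy*
$$
\sum_Td(T)\le36k\sum_zw_z+24k\left(b+\frac{5L}{\log b}\right)A .
$$

*Proof.* A gathering without sources has $d(T)=0$. Consider one with $p\ge1$ sources, at time $t$ and scale $\tau$. Its tree $T$ has fewer than $n_t$ edges and at most $p+1$ leaves.

Let $c_\xi$ be the number of edges of $T$ that come from the star $\xi$. They are all incident with the position of the center of $\xi$. Therefore
$$
\sum_\xi(c_\xi-2)^+\le\sum_{v\in T}(\deg_T(v)-2)^+\le p-1 .
$$
If $c_\xi\ge1$, then $R_\xi<3k\tau$ by Lemma 3(3).

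Call $\xi$ *relevant* to the gathering if $c_\xi\ge1$ and $R_\xi\ge k\tau/n_t$. The edges from the other stars have total length at most $k\tau$. A relevant star contributes at most $2R_\xi+3k\tau(c_\xi-2)^+$. Hence
$$
d(T)\le3k\tau p+2\sum_{\xi\text{ relevant}}R_\xi. \tag{8}
$$

To sum the first term, charge $3k\tau$ to each source $u$. Its age is in $[\tau/2,3\tau)$. Thus $u$ is charged at most three times per scale, and only for scales $\tau\le2w_u$. All scales are powers of two, so the total charge to $u$ is at most $36kw_u$.

For the second term, fix $\xi\in\Xi$ with $R_\xi>0$. Its center belongs to at most one piece per check, and has age less than $3\tau$ in at most three checks of scale $\tau$. Hence $\xi$ is relevant at most three times per scale. Relevance at time $t$ requires
$$
\frac{R_\xi}{3k}<\tau\le\frac{n_tR_\xi}{k}. \tag{9}
$$

We count the scales that can satisfy (9). Write $b=2^{2^I}$. While $b_t=2^{2^i}$, we have $\log(3n_t)\le\frac k\mu\min\{L,16^{2^i}\}$. The number of these scales during this period is therefore at most
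$$
1+\frac k\mu\cdot\frac{\min\{L,16^{2^i}\}}{2^i}.
$$
For $i<I$ we have $16^{2^i}<L$, and the terms $16^{2^i}/2^i$ at least double with $i$. Their sum over $i<I$ is thus at most $4L/2^I$. Since $I+1\le b$, the total number of scales is at most
$$
\Lambda=b+\frac{5kL}{\mu\log b}.
$$
By Lemma 5, the second terms of (8) sum to at most $6\Lambda\cdot4\mu A$. The lemma follows from $\mu\le k$. ∎

#### Competitive Ratio

**Theorem 1.** *Let $d_H$ be an $H$-metric with parameter $\gamma$, and let $\mu$ be admissible for it. On instances whose requests occupy at most $n$ points, GDS-$k$ has competitive ratio*
$$
O\!\left(k+\frac{\mu\log n}{\log\left(2+\frac\mu k\log n\right)}\right).
$$
*In particular, with $\mu=\max\{\gamma,1+\ln k\}$, the ratio is both $O(k+(\gamma+\log k)\log n)$ and $O(k\log n/\log\log n)$.*

*Proof.* By Lemmas 7, 8, and 9, the total cost is $O(k(b+L/\log b)A)$. By Lemma 4, $A\le10\,\mathcal{OPT}$.

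Let $\varphi(x)=x/\log(2+x)$ for $x\ge0$. This function is increasing, and $\varphi(x+c)\le\varphi(x)+c$ for $c\ge0$. By (3), we have $b+L/\log b=O(1+\varphi(L))$. Since $L\le\frac\mu k\log n+\log3$, the ratio is
$$
O\!\left(k+k\,\varphi\!\left(\tfrac\mu k\log n\right)\right),
$$
as claimed. The two special bounds follow from $\varphi(x)\le x$ and from $\mu\le k$, respectively. ∎

For $\gamma=O(\log k)$ and $\log n=O(k/\log k)$, the ratio is thus $O(k)$, however many requests arrive. For the examples of Section 2.3 we obtain the following.

**Theorem 2.** *With $\mu$ chosen as in Proposition 1, GDS-$k$ is $O(k+\log k\log n)$-competitive for $d_{\max}$, and $O(k+\log n)$-competitive for $d_{\mathrm D}$ and $d_{\mathrm{HC}}$. If $k\le(\log n)^{1-\varepsilon}$ with $0<\varepsilon<1$, then its ratio for $d_{\mathrm D}$ and $d_{\mathrm{HC}}$ is $O(\varepsilon^{-1}\log n/\log\log n)$.*

*Proof.* Substitute the values of $\mu$ into Theorem 1. For the last claim, the denominator in Theorem 1 is at least $\varepsilon\log\log n$. Also $k=O(\varepsilon^{-1}\log n/\log\log n)$, because $(\log n)^\varepsilon\ge\varepsilon\ln\log n$. ∎

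## 4 Lower Bound for a Diameter on a Line

We now give a lower bound that holds for every online algorithm and every $k$. It adapts the constructions on successively coarser grids used for $k=2$ in [2, 3], with residues modulo $k$ in place of parities.

**Theorem 3.** *Let $k\ge2$ and $r\ge1$ be integers. On $2(2kr)^r+1$ equally spaced points of $(\mathbb R,d_{\mathrm D})$, every randomized online algorithm has competitive ratio at least $(r+1)/8$ against an oblivious adversary, even if it knows the points. Consequently, the ratio on $n$ equally spaced points is $\Omega(\log n/\log(k\log n))$.*

*Proof.* Scaling distances and times together, we may assume that the points span $[0,1]$. Let $\beta=2kr$. For $i=0,\dots,r$, put $\lambda_i=\beta^{i-r}/2$, and let $P_i$ be the set of multiples of $\lambda_i$ in $[0,1]$. Then $P_0\supseteq\dots\supseteq P_r$ and $|P_0|=2\beta^r+1$. An *$i$-cell* is an open interval between consecutive points of $P_i$.

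Let $h_i$ be a function that is zero outside $[0,1]$ and constant on each $i$-cell. Its values on the cells are uniform in $\mathbb Z_k$, independently over all cells and all $i$.

Round $i$ takes place at time $s_i$, where $s_0=0$ and $s_{i+1}=s_i+\lambda_i$. In round $i$, each point $p\in P_i$ receives
$$
\bigl(h_i(p+)-h_i(p-)\bigr)\bmod k
$$
requests. In round 0, each point receives $2k$ additional requests. The number of requests of round $i$ to the left of any $x\notin P_0$ is congruent to $h_i(x)$. The total number in each round is divisible by $k$.

**Claim 1.** *Every outcome satisfies $\mathcal{OPT}\le2$.*

Let $f=(h_0+\dots+h_r)\bmod k$. At time 0, for each 0-cell on which $f\ne0$, match $f$ requests from its left end with $k-f$ requests from its right end. Enough requests are available, and the distance cost is at most 1. From then on, match $k$ requests at a common point whenever possible.

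After round $i$, the number of unmatched requests at $p$ is congruent to minus the jump of $h_{i+1}+\dots+h_r$ at $p$. Hence no request remains after round $r$. For $i<r$, requests remain only on $P_{i+1}$, with fewer than $k$ at each point. Since $|P_{i+1}|\le2/\lambda_{i+1}$, the waiting cost is at most
$$
\sum_{i<r}\frac{2k\lambda_i}{\lambda_{i+1}}=\frac{2kr}\beta=1 .
$$
This proves Claim 1.

**Claim 2.** *For each $i=0,\dots,r$, every online algorithm incurs expected cost at least $1/4$ during $[s_i,s_{i+1})$.*

Divide $[0,1]$ into $1/(2\lambda_i)$ blocks, each made of two consecutive $i$-cells. Consider the moment just after the arrivals of round $i$. Call a point $x\notin P_0$ in the left cell of a block *bad* if the number of unmatched requests in $(x,x+\lambda_i)$ is not divisible by $k$.

Conditioned on the past, this number is congruent to a constant plus $h_i(x+\lambda_i)-h_i(x)$. Hence $x$ is bad with probability $1-1/k\ge1/2$. The bad points of a block have expected measure at least $\lambda_i/2$.

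If a request in the interior of the block waits throughout $[s_i,s_{i+1})$, it incurs cost $\lambda_i$, which is at least the measure of the bad points. Otherwise, for each bad $x$, some group formed in this period has requests both inside and outside $(x,x+\lambda_i)$. The convex hull of that group contains $x$ or $x+\lambda_i$. The hulls of the groups formed in this period then cover a part of the block whose measure is at least that of the bad points.

The distance cost of a group is the length of its hull, so no cost is counted for two blocks. Summing over the blocks proves Claim 2.

By the two claims, some outcome has $\mathcal{OPT}\le2$ and expected online cost at least $(r+1)/4$. This gives the ratio $(r+1)/8$.

For general $n$, take the largest $r$ with $2(2kr)^r+1\le n$. Then $r\le\log n$ and $n\le2(2k(r+1))^{r+1}$, so $r+1=\Omega(\log n/\log(k\log n))$. If no such $r$ exists, then $n\le4k$, and the claimed bound is a constant. ∎

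For fixed $\varepsilon>0$ and $k\le(\log n)^{1-\varepsilon}$, Theorems 2 and 3 show that the optimal worst-case competitive ratio on $n$ points of a line is $\Theta(\log n/\log\log n)$. This holds for both deterministic and randomized algorithms.
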